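\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Ov}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dom}{\mathrm{D}}
\newcommand{\Lap}[1]{\mathcal{L}\{#1\}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Unavoidable overshoot in admissible realisations]{Unavoidable overshoot in admissible realisations of BIBO stable systems}
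\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which scalar transfer functions can be realised with a bounded input operator and an $L^1$-admissible output operator, as in the criterion of Schwenninger and Wierzba for $L^1$-to-$L^1$ (LILO) stability. On Hilbert spaces, the transfer function can force any prescribed overshoot on the semigroup. For every $M\geq1$ there is a real, integrable, compactly supported impulse response whose possible overshoot constants form exactly the interval $[M,\infty)$, and another for which they form exactly $(M,\infty)$. The same holds for input-to-state stable Hilbert space realisations with bounded output operator. We also show that $e^{-s}(1+s)^{-\beta}$, $\beta>0$, has a realisation of the first kind on $L^p(0,1)$, $1<p<\infty$, if and only if $\beta>\min\{1-1/p,1/2\}$, whereas one reflexive space serves for all exponentially integrable impulse responses.
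\end{abstract}

\maketitle

\section{Introduction}

Bounded-input-bounded-output (BIBO) stability is a property of the transfer function, but for distributed parameter systems it is often verified through estimates on the state. For system nodes with finite-dimensional input and output spaces it means that the impulse response is a finite measure \cite[Thms.~3.4 and 3.5]{SWZ}, and Schwenninger and Wierzba proved that it is equivalent to $L^1$-to-$L^1$ (LILO) stability \cite[Cor.~4.4]{SW}. They also gave a test that avoids inverting a Laplace transform \cite[Cor.~5.4]{SW}: a system node $\Sigma(A,B,C,\G)$ is LILO stable if
\begin{equation}\label{eq:test}
0\in\rho(A),\qquad B\text{ is bounded},\qquad C\text{ is infinite-time $L^1$-admissible}.
\end{equation}
For exponentially stable semigroups on reflexive spaces, this is dual to the familiar fact that an input-to-state stable (ISS) system with bounded output operator is BIBO stable.

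This note examines how far \eqref{eq:test} can be turned into a necessary condition when the realisation may be chosen freely. Inputs and outputs are scalar throughout.

For rational transfer functions there is no difficulty. A BIBO stable one has a realisation
\[
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)
\]
with a Hurwitz matrix $A$. Then \eqref{eq:test} holds, and so does the ISS estimate
\begin{equation}\label{eq:ISS}
\|x(t)\|\leq Me^{-\omega t}\|x(0)\|+\gamma\|u\|_{L^\infty(0,t)},\qquad t\geq0,
\end{equation}
with some $M,\omega,\gamma>0$. The \emph{overshoot} $M$ carries no information about the transfer function, because solving a Lyapunov equation gives an inner product for which $M=1$.

Our main result is that in infinite dimensions the transfer function can impose any lower bound on $M$. Consider the set of overshoot constants of all Hilbert space realisations with bounded $B$ and $L^1$-admissible $C$. It is either empty or a half-line $[M,\infty)$ or $(M,\infty)$ with $M\geq1$. We show that each of these sets occurs, see Theorem~\ref{thm:main}, and Corollary~\ref{cor:ISS} for the ISS version. The impulse responses are real, supported in $[0,1]$, smooth on $(0,\infty)$ and in $L^p$ for every $p<2$. Neither exponent can be improved. A contractive realisation exists as soon as an impulse response supported in $[0,1]$ is square integrable, or has a Hilbert space realisation with bounded $B$ and $L^p$-admissible $C$ for some $p>1$, see Proposition~\ref{prop:endpoint}. For rational transfer functions the effect survives as an unbounded trade-off between overshoot and certified gain, see Corollary~\ref{cor:rational}.

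On Banach spaces the overshoot can be removed by renorming, so only existence is in question. We find that finite cotype of the dual space limits the singularities of the impulse response at positive times (Theorem~\ref{thm:cotype}). This gives an exact threshold for delayed fractional lags on $L^p$ (Corollary~\ref{cor:lag}). Reflexivity alone imposes no restriction (Proposition~\ref{prop:reflexive}).

The closest earlier results concern similarity. Foguel \cite{Foguel} found a power-bounded Hilbert space operator that is not similar to a contraction. Chernoff \cite{Chernoff} used direct sums of time-rescaled semigroups, as we do, to obtain a semigroup that is not similar to a quasi-contractive one. Kalton and Le Merdy \cite{KLM} constructed, for every $c>1$, a power-bounded operator whose power bound exceeds $c$ in every equivalent Hilbert norm. Two realisations of one transfer function need not be similar, so these results give no lower bound over all realisations. Pisier \cite{Pisier} studied the power bound needed to write a given sequence as a matrix coefficient. Our obstruction is of a different kind: without admissibility, our examples can be realised with a unitary group and bounded $B$, see Remark~\ref{rem:unitary}. Nor is there such an obstruction in the $L^2$ theory, where every $H^\infty$ function has a shift realisation \cite{JZ}.

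Since \cite{SW}, Arora and Wierzba \cite{AW} have compared BIBO stability with exponential stability, and ISS has been shown to improve automatically to integral ISS \cite{PS,APS}. Those results concern a given state-space system, whereas our lower bounds concern all realisations at once.

\subsection{Notation}
Banach spaces are complex, $\Lap{h}$ is the Laplace transform of $h$, and $p'$ is the conjugate exponent of $p$. Functions on an interval are extended by zero to $\R$. For a polynomial $g$, we write $\|g\|_2$ for the Euclidean norm of its coefficients, which is its $L^2$-norm for normalised arc length on the unit circle.

\section{System nodes and admissible realisations}

Let $A$ generate a $C_0$-semigroup $\T$ on a Banach space $X$, and let $X_1$ be $\dom(A)$ with the graph norm. A bounded functional $C$ on $X_1$ is \emph{$L^p$-admissible} if $x\mapsto C\T(\cdot)x$ extends to a continuous operator $\Psi:X\to L^p_{\mathrm{loc}}([0,\infty))$. It is \emph{infinite-time} $L^p$-admissible if $\Psi$ is bounded into $L^p(0,\infty)$. If $C$ is $L^1$-admissible and $Bu=ub$ with $b\in X$, then the transfer function of a system node $\Sigma(A,B,C,\G)$ is
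\[
\G(s)=D+C(s\I-A)^{-1}b=D+\Lap{\Psi b}(s)
\]
for large $\operatorname{Re}s$. The constant $D=\lim_{s\to+\infty}\G(s)$ plays no role, so we take $D=0$ and work directly with $\Psi$.

\begin{definition}
An \emph{admissible realisation} of $h\in L^1_{\mathrm{loc}}([0,\infty))$ on $X$ is a triple $(\T,b,\Psi)$ consisting of a $C_0$-semigroup on $X$, a vector $b\in X$ and a continuous linear map $\Psi:X\to L^1_{\mathrm{loc}}([0,\infty))$, such that $\Psi b=h$ and
\begin{equation}\label{eq:intertwine}
\Psi\T(s)x=(\Psi x)(\cdot+s),\qquad x\in X,\ s\geq0.
\end{equation}
It is \emph{stable} if $\T$ is exponentially stable.

The \emph{overshoot set} $\Ov(h)$ consists of all $M\geq1$ for which $h$ has an admissible realisation on a Hilbert space with $\|\T(t)\|\leq Me^{\omega t}$ for some $\omega\in\R$ and all $t\geq0$.
\end{definition}

Every such $\Psi$ comes from an $L^1$-admissible $C$, cf.\ \cite{Weiss}. Indeed, for $x\in\dom(A)$ Equation~\eqref{eq:intertwine} gives $(\Psi x)'=\Psi Ax$, so $\Psi x$ is continuous and one may put $Cx=(\Psi x)(0)$. Every node satisfying \eqref{eq:test} yields an admissible realisation, and every stable admissible realisation satisfies \eqref{eq:test}. Our main theorems give lower bounds for all admissible realisations and attain them by stable ones.

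For $\tau>0$ we write
\[
\|\Psi_\tau\|=\sup_{\|x\|\leq1}\|\Psi x\|_{L^1(0,\tau)},\qquad m_\tau(\T)=\sup_{0\leq t\leq\tau}\|\T(t)\|,
\]
and $\|\Psi\|=\sup_\tau\|\Psi_\tau\|$. Thus $\|\Psi\|\|b\|$ is the upper bound that the realisation certifies for the gain $\|h\|_{L^1}$.

\begin{remark}\label{rem:operations}
If $M\in\Ov(h)$, then $[M,\infty)\subseteq\Ov(h)$. Replacing $\T(t)$ by $e^{at}\T(t)$ and $\Psi x$ by $e^{a\cdot}\Psi x$ shows that $\Ov(e^{a\cdot}h)=\Ov(h)$ for $a\in\R$. Passing to the conjugate Hilbert space realises $\overline h$ with the same semigroup norms. An orthogonal sum of two realisations realises the sum of the impulse responses, and its semigroup norm is the larger of the two. Hence
\[
\Ov(h)=\Ov(\operatorname{Re}h)\cap\Ov(\operatorname{Im}h).
\]
As the two sets on the right are nested, one of them equals $\Ov(h)$.
\end{remark}

To pass to finite dimensions we will use the classical Sz\'asz--Kantorovich operators
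\[
(P_kf)(t)=\sum_{j=0}^\infty ke^{-kt}\frac{(kt)^j}{j!}\int_{j/k}^{(j+1)/k}f(s)\dd s,\qquad k=1,2,\dots
\]

\begin{lemma}\label{lem:szasz}
The $P_k$ are contractions on $L^1(0,\infty)$ and converge strongly to $\I$.
\end{lemma}

\begin{proof}
Each function $ke^{-kt}(kt)^j/j!$ is a probability density. So $P_k$ is a positive contraction that preserves integrals. If $f\geq0$ is continuous with compact support, then $P_kf\to f$ pointwise by the law of large numbers for the Poisson distribution, and hence in $L^1$ by Scheff\'e's lemma. Such functions span a dense subspace.
\end{proof}

\section{Two estimates on Hilbert spaces}

On a Hilbert space, $L^1$-admissibility gives $L^2$-estimates away from $t=0$, and these can be added over different time scales. The proof uses the Gaussian averaging of Marcinkiewicz and Zygmund.

\begin{lemma}\label{lem:square}
Let $(\T,b,\Psi)$ be an admissible realisation on a Hilbert space $X$. Let $r_1,\dots,r_k\in(0,\tau]$ be such that the intervals $(r_i/4,r_i/2)$ are pairwise disjoint. Then for all $x_1,\dots,x_k\in X$
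\[
\sum_{i=1}^k r_i^{1/2}\|\Psi x_i\|_{L^2(r_i/2,r_i)}\leq5\,m_\tau(\T)\|\Psi_\tau\|\Big(\sum_{i=1}^k\|x_i\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $(y_\nu)$ be a finite family in $X$ and let $\gamma_\nu$ be independent standard complex Gaussian variables. Since $\E|\gamma_\nu|=\sqrt\pi/2$,
\begin{equation}\label{eq:MZ}
\begin{split}
\int_0^\tau\Big(\sum_\nu|(\Psi y_\nu)(t)|^2\Big)^{1/2}\dd t
&=\frac2{\sqrt\pi}\,\E\Big\|\Psi\sum_\nu\gamma_\nu y_\nu\Big\|_{L^1(0,\tau)}\\
&\leq\frac2{\sqrt\pi}\|\Psi_\tau\|\Big(\sum_\nu\|y_\nu\|^2\Big)^{1/2}.
\end{split}
\end{equation}
By density and Fatou's lemma we may assume that $x_i\in\dom(A)$, so that $\Psi x_i$ is continuous. Apply \eqref{eq:MZ} to the vectors $K^{-1/2}\T(jr_i/K)x_i$ with $1\leq i\leq k$ and $1\leq j\leq K$. Their squared norms add up to at most $m_\tau(\T)^2\sum_i\|x_i\|^2$. For $t\in(r_i/4,r_i/2)$ the square of the integrand is at least
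\[
\frac1K\sum_{j=1}^K|(\Psi x_i)(t+jr_i/K)|^2\ \xrightarrow{K\to\infty}\ \frac1{r_i}\int_t^{t+r_i}|\Psi x_i|^2\ \geq\ \frac1{r_i}\int_{r_i/2}^{r_i}|\Psi x_i|^2 .
\]
These intervals are disjoint and have lengths $r_i/4$. Fatou's lemma and $8/\sqrt\pi<5$ give the claim.
\end{proof}

As a first consequence, a little more integrability removes all overshoot.

\begin{proposition}\label{prop:endpoint}
Let $h$ be supported in $[0,1]$. Assume that $h\in L^2(0,1)$, or that $h$ has an admissible realisation on a Hilbert space whose output operator is $L^p$-admissible for some $p>1$. Then $h$ has an admissible realisation by a nilpotent contraction semigroup on a Hilbert space. In particular $\Ov(h)=[1,\infty)$.
\end{proposition}

\begin{proof}
For $0\leq\theta<1$, the left shift on $X_\theta=L^2((0,1),t^\theta\dd t)$ is a nilpotent contraction semigroup. The inclusion $X_\theta\to L^1(0,\infty)$ is bounded and satisfies \eqref{eq:intertwine}. It is therefore enough to show that $h\in X_\theta$ for some such $\theta$.

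In the first case take $\theta=0$. In the second case we may assume $p<\infty$. H\"older's inequality gives $\|\Psi_r\|\leq cr^{1-1/p}$ for $r\leq1$. By Lemma~\ref{lem:square} with $k=1$, $\tau=r_1=r$ and $x_1=b$,
\[
\int_{r/2}^r t^{1/p}|h(t)|^2\dd t\leq c'\,r^{1/p-1}\,r^{2-2/p}=c'\,r^{1-1/p}.
\]
Summing over $r=1,\frac12,\frac14,\dots$ shows that $h\in X_{1/p}$.
\end{proof}

The second estimate is an instance of Coifman--Weiss transference \cite{CW}. It says that splitting a state into frequency bands costs essentially one factor of the semigroup bound, regardless of the number of bands.

\begin{lemma}\label{lem:split}
Let $g_1,\dots,g_n$ be polynomials of degree less than $N$ with $\sum_j|g_j|^2=1$ on the unit circle, and let $d\geq1$ be an integer. Let $S$ be an operator on a Hilbert space $X$ with $\|S^k\|\leq m$ for $0\leq k<(d+1)N$. Then for each $x\in X$ there is an integer $0\leq k<dN$ such that
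\[
\sum_{j=1}^n\|S^kg_j(S)x\|^2\leq\Big(1+\frac1d\Big)m^2\|x\|^2.
\]
\end{lemma}

\begin{proof}
Define $f\in\ell^2(\mathbb Z,X)$ by $f(k)=S^kx$ for $0\leq k<(d+1)N$ and $f(k)=0$ otherwise. If $L$ is the left shift on $\ell^2(\mathbb Z,X)$, then $(g_j(L)f)(k)=S^kg_j(S)x$ for $0\leq k<dN$. By Plancherel's theorem,
\[
\sum_{k=0}^{dN-1}\sum_{j=1}^n\|S^kg_j(S)x\|^2\leq\sum_{j=1}^n\|g_j(L)f\|^2=\|f\|^2\leq(d+1)Nm^2\|x\|^2.
\]
Choose $k$ for which the inner sum on the left is smallest.
\end{proof}

\section{Prescribing the overshoot}

The building block is a delay line whose norm is weighted along a tree of filter banks of depth $d$. Each level of the tree contributes a factor $\lambda$. A short signal is divided evenly among the channels of the next level, and these channels are weighted at disjoint times. As a result the semigroup norm sees only one factor $\lambda$, while the output sees all $d$ of them. Any competing realisation has to account for these $d$ factors within $d$ applications of Lemma~\ref{lem:split}.

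\begin{proposition}\label{prop:block}
Let $1<\lambda<\mu$, $\tau>0$, $1\leq p<2$, and let $d\geq1$ be an integer. There are $\sigma\in(0,\tau/2)$, $\eta>0$ and $h\in C_c^\infty((\sigma,\tau))$ with $\|h\|_{L^p}\leq1$ such that the following hold.
\begin{enumerate}
\item The function $h$ has an admissible realisation on a Hilbert space with
\[
\sup_{t\geq0}\|\T(t)\|\leq\mu,\qquad\T(\tau)=0,\qquad\|b\|=1,\qquad\|\Psi\|\leq1.
\]
\item Every admissible realisation $(\widetilde\T,\widetilde b,\widetilde\Psi)$ on a Hilbert space of a function $\widetilde h$ with $\|\widetilde h-h\|_{L^1(\sigma,\tau)}\leq\eta$ satisfies
\[
m_\tau(\widetilde\T)^{d+1}\,\|\widetilde\Psi_\tau\|\,\|\widetilde b\|\geq\frac1{40}\,\lambda^d\sqrt{1-\lambda^{-2}}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $w_0=1$ and $w_i=\lambda^{2i}-\lambda^{2i-2}$ for $1\leq i\leq d$. Fix an integer $n\geq2$ with $\lambda+\lambda^dn^{-1/2}\leq\mu$.

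\smallskip
\emph{Step 1: Filters and time scales.}
Divide the unit circle into $n$ arcs of equal length. The Fej\'er means of their indicator functions are nonnegative, add up to $1$, have mean $1/n$ and converge in $L^2$ to the indicators. By the Fej\'er--Riesz theorem they are squared moduli of polynomials. So for some $N$ there are polynomials $g_1,\dots,g_n$ of degree less than $N$ with
\begin{equation}\label{eq:filters}
\sum_{j=1}^n|g_j|^2=1\ \text{ on the circle},\qquad\|g_j\|_2^2=\frac1n,\qquad\|g_j^2\|_2^2\geq\frac{2^{-1/d}}n.
\end{equation}
Let $R=\max\{4,w_d,(d+2)N\}$.

We index by words $\alpha$ of length $|\alpha|\leq d$ in the letters $1,\dots,n$, including the empty word $\varnothing$. Choose intervals $J_\alpha=(\ell_\alpha,r_\alpha)$ such that, for $|\alpha|<d$, the closures of $J_{\alpha1},\dots,J_{\alpha n}$ are pairwise disjoint subsets of $J_\alpha$. This only prescribes the order of the endpoints. We may therefore arrange that the endpoints form a geometric progression with ratio $R$ and largest term $r_\varnothing=\tau$. Put $\sigma=\ell_\varnothing$.

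Let $V$ be the right-shift semigroup on $L^2(0,\infty)$, and define
\[
F_\varnothing=\I,\qquad F_{\alpha j}=g_j(V(\ell_\alpha))F_\alpha .
\]
These operators commute with $V$. They are causal: if $f$ vanishes on $(0,r)$, then so does $F_\alpha f$. By \eqref{eq:filters} and Plancherel's theorem, for all $\ell>0$, $0\leq i\leq d$ and $f\in L^2(0,\infty)$,
\begin{equation}\label{eq:lossless}
\sum_{j=1}^n\|g_j(V(\ell))f\|_{L^2}^2=\|f\|_{L^2}^2,\qquad\sum_{|\alpha|=i}\|F_\alpha f\|_{L^2}^2=\|f\|_{L^2}^2 .
\end{equation}
If $f$ is supported in $[0,\ell]$, its translates by multiples of $\ell$ do not overlap. For such $f$ and any polynomial $g$ of degree less than $K$, this gives
\begin{equation}\label{eq:short}
\operatorname{supp}g(V(\ell))f\subseteq[0,K\ell],\qquad\|g(V(\ell))f\|_{L^2}=\|g\|_2\|f\|_{L^2}.
\end{equation}

\smallskip
\emph{Step 2: The state space.}
On $X=L^2(0,\tau)$ define $W_0(x)=\|x\|_{L^2}$ and
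\[
W_i(x)^2=\sum_{|\alpha|=i}\|F_\alpha x\|_{L^2(J_\alpha)}^2\quad(1\leq i\leq d),\qquad\|x\|_X^2=\sum_{i=0}^dw_iW_i(x)^2 .
\]
By \eqref{eq:lossless} we have $W_i\leq W_0$, so this is an equivalent Hilbert norm. Let $\T(t)x=\one_{(0,\tau)}V(t)x$. This is a $C_0$-semigroup with $\T(\tau)=0$ and $W_0(\T(t)x)\leq W_0(x)$. We claim that
\begin{equation}\label{eq:onelevel}
W_i(\T(t)x)\leq W_{i-1}(x)+n^{-1/2}W_0(x),\qquad1\leq i\leq d,\ t\geq0.
\end{equation}
For $|\alpha|=i-1$ put $u_\alpha=\one_{(0,\ell_\alpha)}F_\alpha x$ and $v_\alpha=\one_{J_\alpha}F_\alpha x$. Since $J_{\alpha j}\subseteq(0,r_\alpha)\subseteq(0,\tau)$, causality gives
\[
F_{\alpha j}\T(t)x=V(t)g_j(V(\ell_\alpha))v_\alpha+V(t)g_j(V(\ell_\alpha))u_\alpha\qquad\text{on }J_{\alpha j}.
\]
By \eqref{eq:lossless}, the squared norms of the first terms, summed over $\alpha$ and $j$, are at most $\sum_\alpha\|v_\alpha\|_{L^2}^2\leq W_{i-1}(x)^2$.

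By \eqref{eq:short}, the second term has norm $n^{-1/2}\|u_\alpha\|_{L^2}\leq n^{-1/2}W_0(x)$ and is supported in $[t,t+N\ell_\alpha]$. As $N\ell_\alpha\leq\ell_{\alpha j}/2$, it vanishes on $J_{\alpha j}$ unless $t\in(\ell_{\alpha j}/2,r_{\alpha j})$. For distinct words $\alpha j$ of length $i$ these intervals are disjoint, because the $J_{\alpha j}$ have disjoint closures and $R\geq2$. Hence at most one of the second terms contributes. The triangle inequality now gives \eqref{eq:onelevel}.

We have $1+w_1=\lambda^2w_0$, $w_{i+1}=\lambda^2w_i$ for $1\leq i<d$, and $\sum_{i=1}^dw_i\leq\lambda^{2d}$. Therefore \eqref{eq:onelevel} yields
\begin{align*}
\|\T(t)x\|_X&\leq\Big(W_0(x)^2+\sum_{i=1}^dw_iW_{i-1}(x)^2\Big)^{1/2}+\lambda^dn^{-1/2}W_0(x)\\
&\leq(\lambda+\lambda^dn^{-1/2})\|x\|_X\leq\mu\|x\|_X.
\end{align*}

\smallskip
\emph{Step 3: Input and output.}
With $\kappa=\frac12n^{-d/2}w_d^{1/2}$, let
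\[
(\Psi x)(t)=\kappa\sum_{|\alpha|=d}r_\alpha^{-1/2}(F_\alpha x)(r_\alpha-t).
\]
Equation~\eqref{eq:intertwine} holds because the $F_\alpha$ are causal and commute with $V$. Split $(0,r_\alpha)$ at $\ell_\alpha\leq r_\alpha/R$ and use the Cauchy--Schwarz inequality, first in time and then in $\alpha$. This gives
\begin{align*}
\|\Psi x\|_{L^1}&\leq\kappa\sum_{|\alpha|=d}\big(\|F_\alpha x\|_{L^2(J_\alpha)}+R^{-1/2}\|F_\alpha x\|_{L^2}\big)\\
&\leq\kappa n^{d/2}\big(W_d(x)+R^{-1/2}W_0(x)\big)\leq\|x\|_X,
\end{align*}
where the last step uses $R\geq w_d$.

Take $b\in C_c^\infty((0,\sigma))$ with $\|b\|_{L^2}=1$. By \eqref{eq:short} and induction, $F_\alpha b$ is supported in $[0,\ell_\alpha]$. Thus $W_i(b)=0$ for $i\geq1$, and $\|b\|_X=1$. The impulse response is
\[
h=\Psi b=\sum_{|\alpha|=d}h_\alpha,\qquad h_\alpha(t)=\kappa r_\alpha^{-1/2}(F_\alpha b)(r_\alpha-t).
\]
Each $h_\alpha$ is smooth and supported in $[r_\alpha/2,r_\alpha]$. Since $R\geq4$, we get $h\in C_c^\infty((\sigma,\tau))$ and
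\begin{equation}\label{eq:isolated}
h=h_\alpha\quad\text{on }(r_\alpha/2,2r_\alpha)\subseteq(\sigma,\tau),\qquad|\alpha|=d.
\end{equation}
Moreover $\|h\|_{L^p}\leq c\|b\|_{L^p}$ with $c$ independent of $b$. As $p<2$, choosing $b$ with sufficiently small support ensures $\|h\|_{L^p}\leq1$. This proves (1).

\smallskip
\emph{Step 4: The lower bound.}
Let $(\widetilde\T,\widetilde b,\widetilde\Psi)$ be an admissible realisation of some $\widetilde h$ on a Hilbert space, and put $m=m_\tau(\widetilde\T)$. Starting from $x_\varnothing=\widetilde b$, define
\[
x_{\alpha j}=\widetilde\T(k_\alpha\ell_\alpha)\,g_j(\widetilde\T(\ell_\alpha))\,x_\alpha,\qquad|\alpha|<d,
\]
where $0\leq k_\alpha<dN$ is given by Lemma~\ref{lem:split} for $S=\widetilde\T(\ell_\alpha)$ and $x=x_\alpha$. The lemma applies because $(d+1)N\ell_\alpha\leq\tau$. After $d$ steps we obtain
\begin{equation}\label{eq:energy}
\sum_{|\alpha|=d}\|x_\alpha\|^2\leq\Big(1+\frac1d\Big)^dm^{2d}\|\widetilde b\|^2\leq4m^{2d}\|\widetilde b\|^2 .
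\end{equation}
Let $H_\varnothing=\I$ and $H_{\alpha j}=V(k_\alpha\ell_\alpha)g_j(V(\ell_\alpha))H_\alpha$. Expanding the products gives finite sums
\[
H_\alpha=\sum_sa_{\alpha,s}V(s),\qquad x_\alpha=\sum_sa_{\alpha,s}\widetilde\T(s)\widetilde b
\]
with the same coefficients. By induction, only delays $s\in[0,\ell_\alpha]$ occur. For $|\alpha|=d$ and $f\in L^1(\sigma,\tau)$ put
\[
Q_\alpha(f)=r_\alpha^{1/2}\Big\|\sum_sa_{\alpha,s}f(\cdot+s)\Big\|_{L^2(r_\alpha/2,r_\alpha)}\in[0,\infty].
\]
This involves only the values of $f$ on $(r_\alpha/2,2r_\alpha)$. By \eqref{eq:intertwine},
\begin{equation}\label{eq:Q}
Q_\alpha(\widetilde h)=r_\alpha^{1/2}\|\widetilde\Psi x_\alpha\|_{L^2(r_\alpha/2,r_\alpha)},
\end{equation}
and by \eqref{eq:isolated} we have $Q_\alpha(h)=\kappa\|H_\alpha F_\alpha b\|_{L^2(0,r_\alpha/2)}$.

For every word $\beta$ with $|\beta|<d$,
\[
H_{\beta j}F_{\beta j}b=q(V(\ell_\beta))H_\beta F_\beta b,\qquad\text{where }q(z)=z^{k_\beta}g_j(z)^2 .
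\]
The degree of $q$ is less than $(d+2)N\leq R$, and $\|q\|_2=\|g_j^2\|_2$. Induction with \eqref{eq:short} and \eqref{eq:filters} shows that $H_\alpha F_\alpha b$ is supported in $[0,\ell_\alpha]$ and has squared norm at least $(2^{-1/d}/n)^{|\alpha|}$. Hence
\[
Q_\alpha(h)\geq2^{-1/2}\kappa n^{-d/2},\qquad|\alpha|=d,
\]
for every choice of integers $0\leq k_\beta<dN$.

There are only finitely many such choices, and each $Q_\alpha$ is lower semicontinuous on $L^1(\sigma,\tau)$ by Fatou's lemma. So there is $\eta>0$, independent of the realisation, such that $\|\widetilde h-h\|_{L^1(\sigma,\tau)}\leq\eta$ implies $Q_\alpha(\widetilde h)\geq\frac12\kappa n^{-d/2}$ for all $n^d$ words of length $d$. Now \eqref{eq:Q}, Lemma~\ref{lem:square} and \eqref{eq:energy} give
\[
\frac14w_d^{1/2}=\frac12\kappa n^{d/2}\leq\sum_{|\alpha|=d}Q_\alpha(\widetilde h)\leq10\,m^{d+1}\|\widetilde\Psi_\tau\|\|\widetilde b\|.
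\]
Since $w_d^{1/2}=\lambda^d\sqrt{1-\lambda^{-2}}$, this proves (2).
\end{proof}

Placing blocks of increasing depth on shrinking time intervals, we can determine all sets of the form $\Ov(h)$.

\begin{theorem}\label{thm:main}
Let $\mathcal I$ be the empty set, or one of the intervals $[M,\infty)$ and $(M,\infty)$ with $M\geq1$. There is a real-valued function $h$, supported in $[0,1]$, smooth on $(0,\infty)$ and in $L^p(0,1)$ for all $1\leq p<2$, such that
\[
\Ov(h)=\mathcal I.
\]
Moreover, for each $M'\in\mathcal I$ there is an admissible realisation of $h$ on a Hilbert space with $\|\T(t)\|\leq M'e^{-t}$ for all $t\geq0$.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:operations} it suffices to find a complex-valued $h$ with these properties and with realisations satisfying $\|\T(t)\|\leq M'$. One then passes to the real or the imaginary part and multiplies by $e^{-t}$. For $\mathcal I=[1,\infty)$ any $h\in C_c^\infty((0,1))$ will do, by Proposition~\ref{prop:endpoint}. In the other cases put, for $d\geq1$,
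\[
(\lambda_d,\mu_d)=
\begin{cases}
\big(M-\frac{M-1}{2d},\ M\big)&\text{if }\mathcal I=[M,\infty),\ M>1,\\[2pt]
\big(M(1+d^{-1/2}),\ M(1+2d^{-1/2})\big)&\text{if }\mathcal I=(M,\infty),\\[2pt]
(d+1,\ d+2)&\text{if }\mathcal I=\emptyset.
\end{cases}
\]
Let $\tau_1=1$. Given $\tau_d$, apply Proposition~\ref{prop:block} with $\lambda_d$, $\mu_d$, $\tau_d$, $p=2-1/d$ and depth $d$. Call the resulting function $h_d$ and its realisation $(\T^{(d)},b^{(d)},\Psi^{(d)})$, and let $\tau_{d+1}=\sigma$. Define
\[
h=\sum_{d=1}^\infty d^{-2}h_d .
\]
The summands are supported in the disjoint intervals $(\tau_{d+1},\tau_d)$, and $\tau_d\leq2^{1-d}$. So $h$ is smooth on $(0,\infty)$. For fixed $p<2$ we have $\|h_d\|_{L^p}\leq1$ for all large $d$, and hence $h\in L^p(0,1)$.

Let $M'\in\mathcal I$, and choose $d_0$ such that $\mu_d\leq M'$ for $d\geq d_0$. On the orthogonal sum of the state spaces with $d\geq d_0$ take
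\[
\T=\bigoplus_d\T^{(d)},\qquad b=(d^{-1}b^{(d)})_d,\qquad\Psi\big((x_d)_d\big)=\sum_dd^{-1}\Psi^{(d)}x_d .
\]
This is an admissible realisation of $\sum_{d\geq d_0}d^{-2}h_d$ with $\|\T(t)\|\leq M'$. The remaining finite sum lies in $L^2(0,1)$, so it has a contractive realisation by Proposition~\ref{prop:endpoint}. The orthogonal sum of the two realises $h$ as required.

Conversely, let $(\T,b,\Psi)$ be any admissible realisation of $h$ on a Hilbert space with $\|\T(t)\|\leq M'e^{\omega t}$, where we may assume $\omega\geq0$. The impulse response of $(\T,d^2b,\Psi)$ equals $h_d$ on $(\tau_{d+1},\tau_d)$. Since $(d+1)\tau_d\leq2$, Proposition~\ref{prop:block}(2) gives
\[
\lambda_d^d\sqrt{1-\lambda_d^{-2}}\leq40\,e^{2\omega}(M')^{d+1}d^2\,\|\Psi_1\|\|b\|,\qquad d\geq1.
\]
In all three cases $1-\lambda_d^{-2}\geq c/d$ for some $c>0$, and therefore
\[
(\lambda_d/M')^d=O(d^3).
\]
In the first case $\lambda_d\to M$, so this forces $M'\geq M$. In the second case it forces $M'>M$, because $(1+d^{-1/2})^d\geq e^{\sqrt d/2}$. In the third case it is impossible. Thus $M'\in\mathcal I$.
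\end{proof}

As $h\in L^1(0,1)$, every system node with transfer function $\Lap h$ is both BIBO and LILO stable \cite[Thm.~4.2 and Cor.~4.4]{SW}. Passing to dual nodes turns the theorem into a statement about input-to-state stability.

\begin{corollary}\label{cor:ISS}
Let $\mathcal I$ and $h$ be as in Theorem~\ref{thm:main}, and let $M'\geq1$. The following are equivalent.
\begin{enumerate}
\item There is a system node on a Hilbert space, with transfer function $\Lap h$ and bounded output operator, that satisfies \eqref{eq:ISS} for all initial states and all bounded measurable inputs, with overshoot $M'$ and some $\omega,\gamma>0$.
\item $M'\in\mathcal I$.
\end{enumerate}
\end{corollary}

\begin{proof}
The estimate \eqref{eq:ISS} holds for some $\gamma$ exactly when $\|\T(t)\|\leq M'e^{-\omega t}$ and $B$ is $L^\infty$-admissible. On a reflexive space, $B$ is $L^\infty$-admissible for $\T$ if and only if $B^*$ is $L^1$-admissible for $\T^*$ \cite[Thm.~6.9]{Weiss}. Passing to the dual node preserves the semigroup norms and, as $h$ is real and scalar, the transfer function. So the nodes in (1) are precisely the duals of the admissible Hilbert space realisations of $h$ with $\|\T(t)\|\leq M'e^{-\omega t}$ for some $\omega>0$. Now apply Theorem~\ref{thm:main}.
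\end{proof}

For a stable rational transfer function the overshoot can always be lowered to $1$, but this has a price. It is known that bounds on the peak-to-peak gain obtained from invariant ellipsoids can be very conservative \cite{VD}. The next result shows that an arbitrarily large loss can occur between any two levels of overshoot.

\begin{corollary}\label{cor:rational}
Let $1\leq m<M$ and $K>0$. There is a function $f$ with rational Laplace transform which has a stable admissible realisation on a finite-dimensional Hilbert space with $\sup_t\|\T(t)\|\leq M$ and $\|\Psi\|\|b\|\leq1$, while every admissible realisation of $f$ on a Hilbert space with $\sup_t\|\widetilde\T(t)\|\leq m$ satisfies $\|\widetilde\Psi\|\|\widetilde b\|\geq K$.
\end{corollary}

\begin{proof}
Fix $\lambda\in(m,M)$ and choose $d$ with $\lambda^d\sqrt{1-\lambda^{-2}}\geq40Km^{d+1}$. Let $h$, $\eta$ and $(\T,b,\Psi)$ be given by Proposition~\ref{prop:block} with $\mu=M$ and $\tau=p=1$. By Lemma~\ref{lem:szasz} there is $k$ such that $f=P_kh$ satisfies $\|f-h\|_{L^1}\leq\eta$. The lower bound then follows from part (2) of the proposition.

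The operator $S=\T(1/k)$ satisfies $S^k=0$, so it leaves the span of $b,Sb,\dots,S^{k-1}b$ invariant. On this span put $A=k(S-\I)$ and $Cx=k\int_0^{1/k}\Psi x$. Then $A$ is Hurwitz, and
\[
e^{tA}=\sum_{j\geq0}e^{-kt}\frac{(kt)^j}{j!}S^j
\]
has norm at most $M$. By \eqref{eq:intertwine} we have $Ce^{tA}x=(P_k\Psi x)(t)$. So $(e^{\cdot A},b,P_k\Psi)$ realises $f$, and $\|P_k\Psi\|\|b\|\leq1$.
\end{proof}

\begin{remark}\label{rem:unitary}
The overshoot in Theorem~\ref{thm:main} is caused by admissibility, and not by boundedness of $B$ alone. Let $\G=\Lap h$. Since $h\in L^{3/2}$, the Hausdorff--Young inequality shows that $\G$ lies in the Hardy space $H^3$ of the right half-plane. On $L^2(\R)$ let $A$ be multiplication by $i\xi$, and put
\[
b(\xi)=(1+|\xi|)^{-1/3}\G(i\xi),\qquad Cx=\frac1{2\pi}\int_\R(1+|\xi|)^{1/3}x(\xi)\dd\xi .
\]
By H\"older's inequality, $b\in L^2(\R)$ and $C$ is bounded on $X_1$. Cauchy's formula gives $C(s\I-A)^{-1}b=\G(s)$ for $\operatorname{Re}s>0$. Thus $\G$ has a realisation with a unitary group and a bounded input operator.
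\end{remark}

\section{Realisations on Banach spaces}

We now ask on which Banach spaces an admissible realisation exists at all. Recall that a Banach space has \emph{cotype} $q\in[2,\infty)$ if there is $c_q$ such that
\[
\Big(\sum_j\|y_j\|^q\Big)^{1/q}\leq c_q\,\E\Big\|\sum_j\varepsilon_jy_j\Big\|
\]
for all finite families $(y_j)$, where the $\varepsilon_j$ are independent random signs. For $1\leq r<\infty$ the space $L^r$ has cotype $\max\{r,2\}$, and the dual of a uniformly convex space has finite cotype, see \cite[Chs.~11 and 13]{DJT}. The following proof adapts the random translations in Stein's maximal principle \cite{Stein} to one-sided shifts.

\begin{theorem}\label{thm:cotype}
Let $(\T,b,\Psi)$ be an admissible realisation of $h$ on a Banach space $X$ whose dual has cotype $q<\infty$, and let $0<\sigma<\tau$. Then for all $x\in X$ and all Borel sets $E\subseteq[\sigma,\tau]$
\begin{equation}\label{eq:weak}
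\int_E|\Psi x|\leq2c_q\,m_\sigma(\T)\|\Psi_\tau\|\Big(\frac{2|E|}\sigma\Big)^{1/q}\|x\|.
\end{equation}
Moreover, $\int_E|h|=o(|E|^{1/q})$ as $|E|\to0$, uniformly over such sets.
\end{theorem}

\begin{proof}
Let $D_1,\dots,D_N\subseteq[0,\tau]$ be disjoint Borel sets and let $y_1,\dots,y_N$ lie in the unit ball of $X$. Choose functions $f_j$ with $|f_j|\leq\one_{D_j}$ and $\int f_j\,\Psi y_j=\int_{D_j}|\Psi y_j|$. Regard $\Psi_\tau$ as an operator into $L^1(0,\tau)$. Since $\|\sum_j\varepsilon_jf_j\|_{L^\infty}\leq1$, H\"older's inequality and cotype give
\begin{equation}\label{eq:disjoint}
\sum_{j=1}^N\int_{D_j}|\Psi y_j|\leq\sum_{j=1}^N\|\Psi_\tau^*f_j\|\leq c_q\|\Psi_\tau\|N^{1-1/q}.
\end{equation}
Assume $|E|>0$ and put $N=\lfloor\sigma/(2|E|)\rfloor+1$. Let $s_1,\dots,s_N$ be independent and uniformly distributed on $[0,\sigma]$, and set
\[
E_j=\{t\in E:\ t-s_j+s_i\notin E\text{ for all }i\neq j\}.
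\]
The sets $D_j=E_j-s_j$ are disjoint subsets of $[0,\tau]$, and $\int_{E_j}|\Psi x|=\int_{D_j}|\Psi\T(s_j)x|$. A given $t\in E$ belongs to $E_j$ with probability at least $1-(N-1)|E|/\sigma\geq\frac12$. Applying \eqref{eq:disjoint} and taking expectations, we find
\[
\frac N2\int_E|\Psi x|\leq c_q\|\Psi_\tau\|N^{1-1/q}\,m_\sigma(\T)\|x\|.
\]
This implies \eqref{eq:weak}, as $N\geq\sigma/(2|E|)$.

For $x\in\dom(A)$ the function $\Psi x$ is bounded on $[0,\tau]$. Applying \eqref{eq:weak} to $b-x$ therefore gives $\limsup_{|E|\to0}|E|^{-1/q}\int_E|h|\leq c\|b-x\|$, with $c$ independent of $x$. The last assertion follows because $\dom(A)$ is dense.
\end{proof}

\begin{corollary}\label{cor:lag}
Let $1<p<\infty$ and $\beta>0$, and let
\[
h_\beta(t)=\frac{(t-1)^{\beta-1}e^{-(t-1)}}{\Gamma(\beta)}\one_{(1,\infty)}(t),\qquad\text{so that}\quad\Lap{h_\beta}(s)=\frac{e^{-s}}{(1+s)^\beta}.
\]
Then $h_\beta$ has an admissible realisation on $L^p(0,1)$ if and only if $\beta>\min\{1/p',1/2\}$. In that case it has a stable one.
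\end{corollary}

\begin{proof}
The dual space has cotype $q=\max\{p',2\}$, and $\int_1^{1+\delta}h_\beta$ is comparable to $\delta^\beta$ for small $\delta$. So Theorem~\ref{thm:cotype} forces $\beta>1/q$.

Conversely, let $p\leq2$ and $\beta>1/p'$. Then $h_\beta$ belongs to $L^p((0,\infty),e^{pt/2}\dd t)$, which is isometric to $L^p(0,1)$. The left shift, the vector $b=h_\beta$ and the inclusion into $L^1_{\mathrm{loc}}$ form a stable admissible realisation.

For $p>2$ and $\beta>1/2$, recall that the Rademacher functions span a complemented subspace of $L^p(0,1)$ that is isomorphic to a Hilbert space. Transfer the realisation for $p=2$ to this subspace. On a complement let the semigroup be $e^{-t}\I$ and let $\Psi$ vanish.
\end{proof}

\begin{example}\label{ex:log}
Let $h(t)=(t-1)^{-1}\log^{-2}(t-1)$ for $1<t<3/2$, and $h(t)=0$ otherwise. Then $h$ is integrable and $\int_1^{1+\delta}h=1/|\log\delta|$ for $\delta\leq1/2$. By Theorem~\ref{thm:cotype}, no system node with transfer function $\Lap h$ satisfies \eqref{eq:test} on a space whose dual has finite cotype. In particular, none does on a uniformly convex space.
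\end{example}

The left shift on a weighted $L^1$-space does realise this function. Its adjoint semigroup is not strongly continuous, however, so the dual node of \cite{SW} is not available. This can be avoided by using the reflexive space $Z=\big(\bigoplus_{N\geq1}\ell^1_N\big)_{\ell^2}$.

\begin{proposition}\label{prop:reflexive}
For $h\in L^1_{\mathrm{loc}}([0,\infty))$ the following are equivalent.
\begin{enumerate}
\item $h$ has a stable admissible realisation on some Banach space.
\item $e^{\omega\cdot}h\in L^1(0,\infty)$ for some $\omega>0$.
\item $h$ has an admissible realisation on $Z$ with $\|\T(t)\|\leq e^{-\omega t}$ for some $\omega>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (3) implies (1), and (1) implies (2) because $\int_j^{j+1}|h|\leq\|\Psi_1\|\|\T(j)b\|$. By rescaling, it remains to realise an arbitrary nonzero $f\in L^1(0,\infty)$ by a contraction semigroup on $Z$.

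On $\ell^1_{k^2}$, with basis $e_0,\dots,e_{k^2-1}$ and $e_{-1}=0$, let $A_ke_j=k(e_{j-1}-e_j)$ and $C_kx=kx_0$. Then $A_k$ generates a contraction semigroup, and its output map satisfies $(\Psi^{(k)}e_j)(t)=ke^{-kt}(kt)^j/j!$. Hence $\|\Psi^{(k)}\|=1$. Furthermore, for each $g\in L^1(0,\infty)$ we have $P_k(\one_{(0,k)}g)=\Psi^{(k)}x$ for some $x$ with $\|x\|\leq\|g\|_{L^1}$.

By Lemma~\ref{lem:szasz}, $P_k(\one_{(0,k)}g)\to g$ in $L^1$. Starting from $f_0=f$, we can therefore choose $k_1<k_2<\cdots$ and vectors $x_i\in\ell^1_{k_i^2}$ such that
\[
\|x_i\|\leq\|f_{i-1}\|_{L^1},\qquad f_i=f_{i-1}-\Psi^{(k_i)}x_i,\qquad\|f_i\|_{L^1}\leq4^{-i}\|f\|_{L^1}.
\]
On the summand $\ell^1_{k_i^2}$ of $Z$ use the semigroup generated by $A_{k_i}$, the input vector $2^ix_i$ and the output map $2^{-i}\Psi^{(k_i)}$. On all other summands use the identity semigroup with zero input and output. The sequences $(2^i\|x_i\|)$ and $(2^{-i})$ are square summable. So this defines a contractive admissible realisation of $\sum_i\Psi^{(k_i)}x_i=f$ on $Z$.
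\end{proof}

\section{Outlook}

For scalar systems BIBO and LILO stability coincide and depend only on the transfer function. Whether they can be established through \eqref{eq:test} or through input-to-state stability depends in addition on the state space. Table~\ref{tab:summary} collects the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.33\textwidth}|p{0.58\textwidth}}
State space & Impulse responses with a stable admissible realisation\\ \hline
arbitrary, or the reflexive $Z$ & exactly the exponentially integrable ones\\
dual of cotype $q<\infty$ & only if $\int_E|h|=o(|E|^{1/q})$ locally in $(0,\infty)$\\
$L^p(0,1)$, $1<p<\infty$ & $h_\beta$ if and only if $\beta>\min\{1/p',1/2\}$\\
Hilbert, overshoot $M$ & a class that grows strictly with $M\geq1$
\end{tabular}
\medskip
\caption{The reach of the admissibility criterion}
\label{tab:summary}
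\end{table}

In particular, the search for an ISS realisation on a Hilbert space cannot be restricted to contraction semigroups, nor to any other fixed overshoot.

Theorem~\ref{thm:main} determines which sets occur as $\Ov(h)$, but it does not compute $\Ov(h)$ for a given $h$. We have no formula for $\inf\Ov(h)$ in terms of the transfer function. We also do not know how fast the state dimension in Corollary~\ref{cor:rational} must grow with $K$; the construction above makes no attempt to keep it small.

\end{document}
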